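# Gyroscope-Only Attitude Estimation and Drift Analysis Under Statistical Motion Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—A navigation filter can integrate its gyroscope as an input, or treat it as a measurement of an angular velocity generated by a noise-driven integrator of order $N$. The two formulations have been reported to estimate kinematic states about equally well. This paper shows that they differ qualitatively when no aiding sensor is available. We work in continuous time, with known gyroscope bias and initial attitude, and with motion drawn from a model that is the same on all three axes. The input formulation then loses the attitude exponentially fast. For $N\ge2$, the extended Kalman filter (EKF) of the state formulation retains the spin axis: its tilt error converges almost surely. When all noise amplitudes are scaled by $\varepsilon\to0$, the largest tilt error over all time is of order $\varepsilon^{(2N-2)/(2N-1)}$ in probability. We find the limit law of the error and prove that no estimator, causal or not, improves on it. No estimator retains the roll about the spin axis, and for $N=1$ none retains any part of the attitude. Finally, on a steadily precessing body, the factor by which the filter reduces drift equals, to first order, the fraction of the true precession that it follows.

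## I. Introduction

Gyroscopes carry a robot's attitude estimate whenever its other sensors fail. In the usual *input formulation* [2], the readings are integrated directly and their noise accumulates as an angle random walk. Xu, He, Cai and Zhang [1] proposed a *state formulation*, in which the body angular velocity is the output of an $N$-th order integrator driven by white noise. Their aim was to estimate rates and accelerations with little delay. For position and attitude, their experiments showed similar accuracy in both formulations.

This leaves a natural question: *can the statistical model change how the attitude itself drifts, and does its order matter?*

For rotation about one fixed axis, it cannot (Section IV-B). In three dimensions, however, a body spinning at rate $\Omega$ turns gyroscope noise of frequency $\Omega$ into a slow tilt, and a motion model can reject noise of that frequency. Under the integrator model the spin rate grows, so the rejection keeps improving. The issue is whether the remaining drift has a finite total.

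This paper settles the question for motion drawn from the model, with known bias and initial attitude and without aiding sensors.

1. For $N\ge2$, the tilt error of the EKF converges. In the small-noise limit it is small uniformly over all time, and its law is explicit and optimal (Theorem 1).
2. The remaining degree of freedom is lost by every estimator. For $N=1$, all three are lost (Theorem 2).
3. The rejection has a price on motions that the model considers unlikely, which we compute for steady precession (Proposition 2).

Section II reviews related work. Sections III and IV describe the model and the two filters. Section V analyzes their drift, and Section VI concludes. The longer proofs are in the Appendix.

## II. Related Work

The state formulation is used with $N=4$ in [1] and with $N=1$ in Point-LIO [3]. Burnett, Schoellig and Barfoot [4] compared the two formulations in a one-dimensional simulation and found nearly identical performance after tuning. Analytical accuracy results go back to Farrenkopf [5], and have been extended to filters that estimate the rate [6] and to sensor outages [7]. These analyses concern a single axis, where the effect studied here is absent. Picard [8] proved small-noise efficiency results for the EKF. Our setting combines an unbounded horizon with an attitude that is never measured. We know of no earlier result on drift-free estimation in it.

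Several ideas in the proofs come from physics. The direction of a Langevin angular velocity diffuses at a rate proportional to its inverse squared length [9]. Relaxation of a spin is governed by the noise spectrum at its precession frequency [10]. Lemma 3 is a version of the superadiabatic expansion of Berry [11] and Nenciu [12]. The proof of Theorem 2 adapts the entropy form of the Mermin–Wagner argument [13], [14], with slow rotations in time in place of slow rotations in space.

## III. Statistical Motion Model

### A. Motion model

Let $[x]$ denote the cross-product matrix of $x\in\mathbb R^3$, and let $\operatorname{Exp}(x)=e^{[x]}$. The model of [1], with a gyroscope record $Y$, is

$$
\begin{aligned}
d\gamma&=A\gamma\,dt+\varepsilon Q^{1/2}dW, & \omega&=C\gamma,\\
\dot R&=R[\omega],\quad R_0=I, & dY&=\omega\,dt+\varepsilon\sqrt r\,dV .
\end{aligned}\tag{1}
$$

Here $\gamma=(\gamma_1,\dots,\gamma_N)$ with $\gamma_i\in\mathbb R^3$, and $W,V$ are independent standard Brownian motions. The matrix $A$ is the $N\times N$ upper shift, $C=(1,0,\dots,0)$, and $Q=\operatorname{diag}(q_1,\dots,q_N)$. These matrices act on each axis separately. We assume $q_i\ge0$, $q_N>0$ and $r>0$. The parameter $\varepsilon>0$ sets the overall noise level.

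The power spectral density (PSD) of the model is $\varepsilon^2S$, where $S(\Omega)=\sum_iq_i\Omega^{-2i}$. Define the *drift density*

$$
D(\Omega)=\frac{rS(\Omega)}{r+S(\Omega)},\qquad D(0)=r. \tag{2}
$$

It is continuous, positive, at most $r$, and $O(\Omega^{-2})$ at infinity.

*Remark:* In [1] the body acceleration is generated by an independent model. The accelerometer record is therefore independent of $(\gamma,R,Y)$, and adding it changes none of our results.

### B. Rate filter

Let $P$ be the stabilizing solution of $AP+PA^T+Q=PC^TCP/r$. Put $K=PC^T/r$ and $F=A-KC$, so that $F$ is Hurwitz.

We start the rate filter in steady state. That is, $\gamma_0$ is Gaussian, independent of $W$ and $V$, with covariance $\varepsilon^2P$ and mean $\hat\gamma_0=(w_0,0,\dots,0)$. The vector $w_0$ is arbitrary and may be zero. The Kalman filter is

$$
d\hat\gamma=A\hat\gamma\,dt+K\,d\nu,\qquad d\nu=dY-\hat\omega\,dt,\qquad \hat\omega=C\hat\gamma. \tag{3}
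$$

We use the following standard facts [15]. The innovation $\nu/(\varepsilon\sqrt r)$ is a standard Brownian motion and generates the filtration $\mathcal Y_t$ of $Y$. The error $\tilde\gamma=\gamma-\hat\gamma$ is stationary with covariance $\varepsilon^2P$, and

$$
d\tilde\gamma=F\tilde\gamma\,dt+\varepsilon\,(Q^{1/2}dW-\sqrt r\,K\,dV). \tag{4}
$$

We write $\tilde\omega=C\tilde\gamma$. The scalar impulse response $h(\tau)=Ce^{F\tau}K$ decays exponentially. Its Laplace transform $G$ satisfies the return-difference identity

$$
|1-G(j\Omega)|^2=\frac r{r+S(\Omega)},\qquad G(0)=1. \tag{5}
$$

Finally, the $(N,N)$ entry of the Riccati equation gives $rK_N^2=q_N$.

## IV. State Estimation

Let $u_t=\omega_t/|\omega_t|$, with any fixed unit vector used when $\omega_t=0$. The *spin axis* in the world frame is $n_t=R_tu_t$. The *tilt error* of an attitude estimate $R^\sharp_t$ is $(R_t-R_t^\sharp)u_t$. It measures the two components of the attitude error that move the spin axis.

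### A. Input formulation

The input formulation solves the Stratonovich equation $dR^{\rm in}=R^{\rm in}[\circ\,dY]$ with $R^{\rm in}_0=I$.

**Proposition 1.** *For every $N$ and $\varepsilon$, the error $R^{\rm in}R^T$ is a Brownian motion on $SO(3)$ independent of $\gamma$, and*

$$
\mathbb E|(R_t-R^{\rm in}_t)u_t|^2=2\,(1-e^{-\varepsilon^2rt}).
$$

*Proof.* The process $X=R^{\rm in}R^T$ satisfies $dX=X[\varepsilon\sqrt r\,R\circ dV]$. Given $\gamma$, the integral $\int R\,dV$ is a standard Brownian motion. The Itô drift of $X$ is $-\varepsilon^2rX$, so $\mathbb E[X_t\mid\gamma]=e^{-\varepsilon^2rt}I$. The squared tilt error equals $2-2n_t^TX_tn_t$. ∎

The limit $2$ is the error of a uniformly random guess.

### B. State formulation

The error-state EKF of [1] uses the attitude error $\delta\theta=\operatorname{Log}(\hat R^TR)$, whose linearized dynamics are $\dot{\delta\theta}=-[\hat\omega]\delta\theta+\tilde\omega$. Let $\varepsilon^2M$ be the filter's cross-covariance between $\delta\theta$ and $\tilde\gamma$. In continuous time the EKF consists of (3) and

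$$
\begin{aligned}
\dot M&=-[\hat\omega]M+CP+MF^T, & M_0&=0,\\
d\hat R&=\hat R\,[\hat\omega\,dt+L\circ d\nu], & \hat R_0&=I,\qquad L=MC^T/r.
\end{aligned}\tag{6}
$$

As in [1], the covariance is not transformed after an update. The reported attitude covariance, apart from its rotation with the body, grows at the rate $\varepsilon^2r(L+L^T-LL^T)$.

Define $U$ by $\dot U=U[\hat\omega]$ and $U_0=I$. For constant $w$, define $\bar L(w)=\int_0^\infty h(\tau)e^{-\tau[w]}d\tau$.

**Lemma 1.** *$M$ and $L$ are bounded by deterministic constants independent of $\varepsilon$, and*

$$
U_tL_t=\int_0^th(t-\tau)\,U_\tau\,d\tau. \tag{7}
$$

*For $w\neq0$ and $v=w/|w|$, the matrix $\bar L=\bar L(w)$ satisfies*

$$
r(\bar L+\bar L^T-\bar L\bar L^T)=r\,vv^T+D(|w|)(I-vv^T). \tag{8}
$$

*Proof.* By (6), $\frac d{dt}(UM)=UCP+UMF^T$. Hence $U_tM_t=\int_0^tU_\tau CPe^{F^T(t-\tau)}d\tau$, which gives the bound and (7).

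The matrix $\bar L$ is normal. Its eigenvalues are $G(0)=1$ along $v$ and $G(\pm j|w|)$ on $v^\perp$. The left side of (8) is $rI-r(I-\bar L)(I-\bar L)^T$, so (5) applies. ∎

*Remark:* Suppose that $w_0$ and the whole record lie along one fixed axis. Then (7) gives

$$
\hat\omega\,dt+L\,d\nu=dY-\Big(\int_t^\infty h\Big)\,d\nu .
$$

After an exponentially decaying transient, both formulations integrate the same signal. A single-axis test without aiding therefore cannot separate their drift rates.

## V. Drift Analysis

### A. Drift of the state formulation

Write $\Delta_t=(R_t-\hat R_t)u_t$ for the tilt error of the EKF. Its estimate of the spin axis is $\hat n_t=\hat R_t\hat u_t$, where $\hat u_t=\hat\omega_t/|\hat\omega_t|$. Put

$$
H=N-\tfrac12,\qquad T=\varepsilon^{-1/H},\qquad \sigma=\varepsilon\sqrt T=\varepsilon^{(2N-2)/(2N-1)}.
$$

The angular velocity changes by order one over the time $T$, and $\sigma$ is the angle random walk accumulated in that time. With a standard Brownian motion $B$ in $\mathbb R^3$, define

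$$
Z_s=w_0+\sqrt{q_N}\int_0^s\frac{(s-\lambda)^{N-1}}{(N-1)!}\,dB_\lambda,\qquad J_b=\int_0^bD(|Z_s|)\,ds .
$$

**Theorem 1.** *Consider the model and initialization of Section III with $N\ge2$. Then $0<J_\infty<\infty$ almost surely, and the following hold.*

*(i) For every $\varepsilon>0$, the axes $n_t$ and $\hat n_t$ converge almost surely as $t\to\infty$, and $\Delta_t\to\Delta_\infty:=n_\infty-\hat n_\infty$.*

*(ii) As $\varepsilon\to0$, the ratio $\sup_{t\ge0}|\Delta_t|/\sigma$ is bounded in probability. For every $b\in(0,\infty]$ and $x>0$,*

$$
\mathbb P(|\Delta_{bT}|>x\sigma)\longrightarrow\mathbb E\exp\!\Big(-\frac{x^2}{2J_b}\Big). \tag{9}
$$

*(iii) For every $b\in(0,\infty]$, every $x>0$, and every family of estimators $n^\sharp$ that may use the entire record $Y$,*

$$
\liminf_{\varepsilon\to0}\ \mathbb P(|n_{bT}-n^\sharp|>x\sigma)\ \ge\ \mathbb E\exp\!\Big(-\frac{x^2}{2J_b}\Big).
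$$

See the Appendix for the proof.

For the input formulation and finite $b$, Proposition 1 gives (9) with $rb$ in place of $J_b$. The statistical model thus replaces the drift rate $r$ by $D(|\omega|)$, and this rate has a finite integral over all time. For the order $N=4$ used in [1], the all-time tilt error is of order $\varepsilon^{6/7}$.

The theorem includes $w_0=0$. In that case $n_\infty$ is uniform on the sphere by symmetry, so everything that the filter knows about it comes from the gyroscope.

### B. Limits on all estimators

The next result shows that neither the order condition nor the restriction to tilt can be removed.

**Theorem 2.** *Fix $\varepsilon>0$. For each $t$, let $R^\sharp_t\in SO(3)$ be any estimator based on the entire record $Y$.*

*(i) If $N=1$, the law of $(R_t,\omega_t,Y)$ is within total variation distance $O((\log t)^{-1/2})$ of the product of Haar measure and the law of $(\omega_t,Y)$. In particular, $\mathbb E|(R_t-R^\sharp_t)u_t|^2\to2$.*

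*(ii) If $N\ge2$, then for every angle $\alpha$ and every continuous function $\Phi$ on $SO(3)$,*

$$
\mathbb E\,\Phi\big(\operatorname{Exp}(\alpha n_t)R_tR_t^{\sharp T}\big)-\mathbb E\,\Phi\big(R_tR_t^{\sharp T}\big)\longrightarrow0\qquad(t\to\infty).
$$

*In particular, $\liminf_{t\to\infty}\mathbb E\|R_t-R^\sharp_t\|_F^2\ge4$.*

*Proof.* Adding an adapted drift $g$ to a standard Brownian motion gives a law whose relative entropy with respect to Wiener measure is at most $\frac12\mathbb E\int|g|^2$ [16, Proposition 1]. Apply this conditionally on $\gamma_0$, and then use Pinsker's inequality. Adding $g$ to $(W,V)$ changes the law of the solution of (1) by at most

$$
\tfrac12\Big(\mathbb E\int_0^\infty|g|^2\Big)^{1/2} \tag{10}
$$

in total variation. Fix a smooth function $\psi_0$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

(i) Let $\ell=\log(1+t)\ge1$ and $\psi(\tau)=\psi_0(\log(1+\tau)/\ell)$. For $|\xi|\le\pi$, put

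$$
R^*_\tau=\operatorname{Exp}(\psi(\tau)\xi)R_\tau,\qquad \bar\xi_\tau=R_\tau^T\xi .
$$

The angular velocity of $R^*$ is $\omega^*=\omega+\dot\psi\bar\xi$, and it agrees with $\omega$ at times $0$ and $t$. The triple $(\omega^*,R^*,Y)$ solves (1) after adding the drifts

$$
\frac{\ddot\psi\,\bar\xi+\dot\psi\,\bar\xi\times\omega}{\varepsilon\sqrt{q_1}}\ \text{ to }W,\qquad -\frac{\dot\psi\,\bar\xi}{\varepsilon\sqrt r}\ \text{ to }V .
$$

We have $\mathbb E|\omega_\tau|^2=O(1+\tau)$ and $|\dot\psi|+|\ddot\psi|=O(1/(\ell(1+\tau)))$. Both derivatives vanish after time $t$. The expected energy of the drifts is therefore $O(1/\ell)$.

By (10), the laws of $(\operatorname{Exp}(\xi)R_t,\omega_t,Y)$ and $(R_t,\omega_t,Y)$ differ by $O(\ell^{-1/2})$, uniformly in $\xi$. Averaging $\operatorname{Exp}(\xi)$ over Haar measure proves (i).

(ii) Fix $\ell\ge1$. For $t>\ell$, put $t_0=t-\ell$ and $\psi(\tau)=\psi_0((\tau-t_0)/\ell)$. Replace each $\gamma_i$ by $\gamma_i+\alpha\psi^{(i)}u_{t_0}$, and let $R^*$ be the resulting attitude. With $Y$ unchanged, this corresponds to adding the drifts

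$$
\frac{\alpha\psi^{(N+1)}u_{t_0}}{\varepsilon\sqrt{q_N}}\ \text{ to }W_N,\qquad -\frac{\alpha\dot\psi\,u_{t_0}}{\varepsilon\sqrt r}\ \text{ to }V .
$$

Their energy is $O(1/\ell)$, uniformly in $t$. Hence the laws of $(R_t^*,Y)$ and $(R_t,Y)$ differ by $O(\ell^{-1/2})$.

The rotation $X=R^*R^T$ satisfies $\dot X=X[\alpha\dot\psi\,Ru_{t_0}]$ and $X_{t_0}=I$. Let $t\to\infty$. On $[t_0,t]$ the increments of $\omega$ are of order $t^{H-1}$ in probability, while $|\omega_{t_0}|$ is at least of order $t^{H-1/12}$ by Lemma 2 in the Appendix. So $u_\tau-u_{t_0}\to0$ uniformly on this interval, in probability.

By Theorem 1(i), $R_\tau u_{t_0}\to n_\infty$ in the same sense. Consequently $X_t-\operatorname{Exp}(\alpha n_t)\to0$ in probability. Letting $\ell\to\infty$ proves the first claim.

For the second claim, take $\Phi=\operatorname{tr}$ and average over $\alpha\in[0,2\pi]$. The mean of $\operatorname{Exp}(\alpha n_t)$ is $n_tn_t^T$, so $\limsup\mathbb E\operatorname{tr}(R_tR_t^{\sharp T})\le1$. Finally, $\|R_t-R_t^\sharp\|_F^2=6-2\operatorname{tr}(R_tR_t^{\sharp T})$. ∎

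### C. Case study

Theorem 1 concerns motion drawn from the model. We now run the same filter on a body that spins at rate $\Omega>0$ about $e_3$ and precesses with a constant world-frame rate $p\perp e_3$:

$$
R_t=\operatorname{Exp}(tp)\operatorname{Exp}(\Omega te_3).
$$

The gyroscope is taken to be perfect, so the input formulation is exact.

**Proposition 2.** *On this record there are a rotation $R_*$ and a vector $\hat p$ such that $\hat R_t-R_*\operatorname{Exp}(t\hat p)\operatorname{Exp}(\Omega te_3)\to0$. For fixed $\Omega$ and $p\to0$,*

$$
\hat p=\frac{D(\Omega)}r\,p+O(|p|^2).
$$

*Proof.* Put $E_t=\operatorname{Exp}(\Omega te_3)$, so that $\dot Y=E_t^T(\Omega e_3+p)$. Identify $e_3^\perp$ with $\mathbb C$, with $[e_3]$ acting as $j$. Up to exponentially decaying terms,

$$
\hat\omega=E_t^T(\Omega e_3+p_1),\qquad p_1=G(-j\Omega)p .
$$

By (7), again up to such terms,

$$
L_t=E_t^TL_*E_t,\qquad L_*=\int_0^\infty h(\tau)\operatorname{Exp}(-\tau p_1)E_\tau^T\,d\tau .
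$$

The body rate of $\hat R$ therefore approaches $E_t^T(\Omega e_3+\hat p)$ exponentially, where $\hat p=p_1+L_*(p-p_1)$. This gives the first claim.

On $e_3^\perp$ we have $L_*=G(j\Omega)+O(|p|)$. Hence $\hat p=(1-|1-G(j\Omega)|^2)\,p+O(|p|^2)$, and (5) completes the proof. ∎

The same factor $D/r=S/(r+S)$ thus multiplies the drift variance and the true precession. It is the real gain of the non-causal Wiener smoother, although the EKF is causal. A robot that spins faster than the bandwidth of its rate filter will miss most of a slow precession while reporting little growth in tilt uncertainty.

## VI. Conclusion

This paper compared the attitude drift of the input and state formulations without aiding sensors. Under the integrator model, the EKF of order at least two retains the spin axis for all time, with optimal accuracy in the small-noise limit. The roll about that axis cannot be retained, and at order one nothing can. The gain is described by the drift density (2), which also describes the filter's loss of sensitivity to slow precession.

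The results are analytical and assume a known bias, a known initial attitude and equal models on the three axes. The all-time statements also use the unbounded growth of the modeled angular velocity, which a physical robot can follow only for a limited time. The finite-horizon form of (9) and Proposition 2 are the relevant statements in that case. We have not determined the error law with an unknown, drifting bias.

## Appendix

Throughout, $N\ge2$ and $0<\varepsilon\le1$. For Theorem 1(i) this loses no generality, since $\varepsilon$ can be absorbed into $Q$ and $r$. Thus $T\ge1$, $\varepsilon T^H=1$ and $\sigma=T^{1-N}\le1$. We write

$$
s=t/T,\qquad \rho(t)=s^{1/4-H},
$$

and note that $H-\frac14\ge\frac54$.

The symbol $\lesssim$ hides constants independent of $\varepsilon$, $t$ and $b$. They may depend on the model, on $w_0$, and on the parameters $a,\Lambda$ below. The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ refer to $\varepsilon\to0$.

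By (4), $\tilde\gamma/\varepsilon$ is a stationary Gaussian diffusion whose law does not depend on $\varepsilon$. Summing fourth moments over unit intervals gives

$$
|\tilde\gamma_t|\le\varepsilon\Psi(1+t)^{1/3}\quad\text{for all }t\ge0,\qquad \mathbb E\Psi^4\lesssim1. \tag{11}
$$

### A. Growth of the integrator

Both $\gamma$ and $\hat\gamma$, in their own filtrations, satisfy an equation

$$
dx=Ax\,dt+\varepsilon\Sigma\,dB \tag{12}
$$

with independent axes. The rows $\Sigma_i$ are constant, and $|\Sigma_N|^2=q_N$. The initial state is $(w_0,0,\dots,0)$ plus $\varepsilon$ times a fixed centered Gaussian vector, possibly zero, independent of $B$. For $\Lambda\ge1$ define

$$
\mathcal B_\Lambda(t)=\big\{x:\ |x_1|\ge\Lambda^{-1}s^{H-1/12},\ \ |x_i|\le\Lambda\,t^{1-i}s^{H+1/12}\text{ for all }i\big\}.
$$

**Lemma 2.** *Let $x$ solve (12), and let $a>0$ satisfy $aT\ge1$. With a constant $c_a$ independent of $\varepsilon$ and $\Lambda$,*

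$$
\mathbb P\big(x_t\in\mathcal B_\Lambda(t)\text{ for all }t\ge aT\big)\ge1-c_a\Lambda^{-1/10}.
$$

*Moreover, $\|x_2(t)\|_{L^4}\lesssim T^{-1}(1+s)^{H-1}$ for all $t\ge0$. As $\varepsilon\to0$, the process $s\mapsto x_1(sT)$ converges in law to $Z$, uniformly on compact intervals.*

*Proof.* For $\theta\ge aT$, put $z_i(\lambda)=(\theta/T)^{-H}\theta^{i-1}x_i(\theta\lambda)$. This is an integrator with noise rows $\theta^{i-N}\Sigma_i$. Its initial state is $((\theta/T)^{-H}w_0,0,\dots,0)$ plus a Gaussian vector of size $O(\theta^{-1/2})$.

Hence $\sup_{[0,2]}|z|$ and the $\frac25$-Hölder norm of $z_1$ on $[0,2]$ have moments bounded uniformly in $\theta$ and $\varepsilon$. Taking $\theta=\max(T,t)$ gives the moment bound. Taking $\theta=T\to\infty$ gives the convergence to $Z$.

For $\lambda\in[1,2]$, each coordinate of $z_1(\lambda)$ has variance at least

$$
\int_0^1\Big|\sum_i\theta^{i-N}\Sigma_i\frac{\tau^{i-1}}{(i-1)!}\Big|^2d\tau\ \gtrsim\ q_N,
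$$

because the leading coefficient of this polynomial is fixed. So $z_1(\lambda)$ has a uniformly bounded density in $\mathbb R^3$.

For $0<\eta<1$, take a grid of mesh $\eta^{11/4}$ in $[1,2]$. The probability that $|z_1|\le2\eta$ at some grid point is $O(\eta^{1/4})$. The probability that the Hölder norm exceeds $\eta^{-1/10}$ is $O(\eta^{1/10})$. Outside these two events, $|z_1|\ge\eta$ on $[1,2]$.

Apply this with $\theta=2^kaT$ and $\eta$ a suitable constant times $\Lambda^{-1}2^{-k/12}$. Bound $\sup|z|$ by a suitable constant times $\Lambda2^{k/12}$, using Markov's inequality. Summing the failure probabilities over $k\ge0$ proves the first claim. ∎

The process $Z$ is itself the first block of a solution of (12), with $\varepsilon=T=1$. Lemma 2 and $D(\Omega)=O(\Omega^{-2})$ therefore give $J_\infty<\infty$ almost surely. Positivity follows from $D>0$.

### B. Adiabatic invariants

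The spin axis wobbles by order $1/T$, which is at least as large as $\sigma$. We remove this wobble before comparing the motion with its estimate. Let

$$
\mathcal A=\sum_{i<N}x_{i+1}\cdot\partial_{x_i},\qquad v=x_1/|x_1|,\qquad \varphi=1/|x_1|.
$$

**Lemma 3.** *There is a smooth map $f:\{x_1\ne0\}\to\mathbb R^3$ such that, for $t\ge aT\ge1$ and $x\in\mathcal B_\Lambda(t)$,*

$$
\begin{gathered}
|f-v|\lesssim\rho/t,\qquad |x_1\times f+\mathcal Af|\lesssim T^{-N-1}\rho,\\
|\partial f|+|\partial^2f|+|\varphi|+|\mathcal A\varphi|+|\partial\varphi|+|\partial^2\varphi|\lesssim\rho .
\end{gathered}
$$

*Proof.* Put $f_0=v$, and define recursively

$$
f_{k+1}=\frac{x_1\times\mathcal Af_k}{|x_1|^2}-\frac v2\sum_{i=1}^kf_i\cdot f_{k+1-i}.
$$

The second term ensures that $\sum_{i=0}^kf_i\cdot f_{k-i}$ is constant for every $k$. We claim that

$$
x_1\times f_{k+1}=-\mathcal Af_k. \tag{13}
$$

It suffices to show $v\cdot\mathcal Af_k=0$. Apply $\mathcal A$ to the constant sum above, and use (13) for smaller indices. This gives

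$$
0=\sum_{i=0}^kf_i\cdot\mathcal Af_{k-i}=v\cdot\mathcal Af_k-\sum_{i=1}^kf_i\cdot(x_1\times f_{k+1-i}).
$$

The last sum changes sign under $i\leftrightarrow k+1-i$, so it vanishes. This proves (13) by induction. Set $f=f_0+\dots+f_N$. Then $x_1\times f+\mathcal Af=\mathcal Af_N$.

Give $x_i$ the weight $i-1$. Say that a function has *type* $(l,k)$ if it is a finite sum of terms of total degree $-l$, each a smooth homogeneous function of $x_1$ times a monomial of weight $k$ in $x_2,\dots,x_N$. Such a monomial has degree $d\le k$. For $l\ge0$, each term is therefore bounded on $\mathcal B_\Lambda(t)$ by a constant times

$$
t^{-k}s^{d(H+1/12)-(l+d)(H-1/12)}\lesssim T^{-k}s^{-l(H-1/12)-5k/6}. \tag{14}
$$

The operator $\mathcal A$ raises $k$ by one and preserves $l$. A partial derivative raises $l$ by one. The function $f_k$ has type $(k,k)$, and $\varphi$ has type $(1,0)$. All the stated bounds now follow from (14). ∎

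Put $m_t=R_tf(\gamma_t)$ and $\hat m_t=\hat R_tf(\hat\gamma_t)$.

**Lemma 4.** *For each $\varepsilon$, the process $m_t$ converges almost surely. For every $b>0$,*

$$
\sup_{t\ge bT}|m_t-m_{bT}|=O_{\mathbb P}(\sigma),
$$

*and for every $\eta>0$,*

$$
\lim_{b\to\infty}\limsup_{\varepsilon\to0}\ \mathbb P\Big(\sup_{t\ge bT}|m_t-m_{bT}|>\eta\sigma\Big)=0 .
$$

*The same statements hold for $\hat m$.*

*Proof.* Let $t_*$ be the first time after $aT\ge1$ at which the relevant process, $\gamma$ or $\hat\gamma$, leaves $\mathcal B_\Lambda(t)$. We prove that, for $b\ge a$,

$$
\mathbb E\sup_{t\ge bT}|m_{t\wedge t_*}-m_{bT\wedge t_*}|\lesssim\sigma b^{-1/4}, \tag{15}
$$

and likewise for $\hat m$. All claims then follow from Lemma 2 by taking $\Lambda$ large. Use $a=b$ for the $O_{\mathbb P}$ bound and $a=1$ for the other two claims.

*The true motion.* By Itô's formula and Lemma 3, before $t_*$ the process $m$ has drift $\lesssim(T^{-N-1}+\varepsilon^2)\rho$ and diffusion coefficient $\lesssim\varepsilon\rho$. Doob's inequality bounds the left side of (15) by a constant times

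$$
(T^{-N}+\sigma^2)\int_b^\infty s^{-5/4}ds+\sigma\Big(\int_b^\infty s^{-5/2}ds\Big)^{1/2}.
$$

This proves (15) for $m$.

*The filter.* Work in the filtration $\mathcal Y_t$, with $f$, $v$ and $\varphi$ evaluated at $\hat\gamma$. Itô's formula and the boundedness of $L$ give

$$
\begin{aligned}
\hat R^Td\hat m={}&(\hat\omega\times f+\mathcal Af)\,dt+(\partial f\,K-[f]L)\,d\nu\\
&+\varepsilon^2\,O\big(|[f]L|+|\partial f|+|\partial^2f|\big)\,dt .
\end{aligned}
$$

The preceding estimate applies once we show

$$
\big\|\mathbf 1_{\{t<t_*\}}[f]L\big\|_{L^2}\lesssim\rho(t)\qquad(t\ge aT). \tag{16}
$$

Put $\Xi=[f]M-\varphi\,CP$. From (6) and the identity $[f][\hat\omega]=[\hat\omega][f]-[\hat\omega\times f]$, we obtain

$$
d\Xi=(-[\hat\omega]\Xi+\Xi F^T)\,dt+d\Pi,
$$

where

$$
d\Pi=\big([f-v]CP+\varphi\,CPF^T\big)dt+[\,df+\hat\omega\times f\,dt\,]M-CP\,d\varphi .
$$

Before $t_*$, Lemmas 1 and 3 bound both the drift and the diffusion coefficient of $\Pi$ by a constant times $\rho$. On $\{t<t_*\}$,

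$$
U_t\Xi_t=U_{aT}\Xi_{aT}\,e^{F^T(t-aT)}+\int_{aT}^t\mathbf 1_{\{\tau<t_*\}}U_\tau\,d\Pi_\tau\,e^{F^T(t-\tau)},
$$

and $\Xi_{aT}$ is bounded on this event.

For $1\le\tau\le t$ we have $\rho(\tau)\le(1+t-\tau)^H\rho(t)$. Also, $\rho(aT)$ is a positive constant. Since $F$ is Hurwitz, the Itô isometry gives $\|\mathbf 1_{\{t<t_*\}}\Xi_t\|_{L^2}\lesssim\rho(t)$. Finally, $[f]L=(\Xi+\varphi\,CP)C^T/r$, which proves (16). ∎

### C. Linearization

Define

$$
\Theta_t=\int_0^tU_\tau(\tilde\omega_\tau\,d\tau-L_\tau\,d\nu_\tau).
$$

**Lemma 5.** *For $b\ge1$,*

$$
\mathbb E\sup_{t\le bT}\big(|R_t-U_t|+|\hat R_t-U_t|\big)\lesssim\sigma b^H .
$$

*For each fixed $b>0$, at $t=bT$ we have $R_t-\hat R_t=[\Theta_t]U_t+o_{\mathbb P}(\sigma)$.*

*Proof.* Put $X=RU^T$ and $\hat X=\hat RU^T$. In the filtration $\mathcal Y_t$,

$$
d\hat X=\hat X[UL\,d\nu]+O(\varepsilon^2)\,dt .
$$

For $b\ge1$, Doob's inequality gives $\|\sup_{t\le bT}|\hat X_t-I|\|_{L^2}\lesssim\sigma b$. Substituting this bound into the equation gives, for fixed $b$ and $t\le bT$,

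$$
\hat X_t=I+\Big[\int_0^tUL\,d\nu\Big]+O_{L^2}(\sigma^2). \tag{17}
$$

Next, $\dot X=X[U\tilde\omega]$. Define

$$
\Gamma(w)=\int_0^\infty e^{\tau[w]}Ce^{F\tau}d\tau,\qquad \chi=U\,\Gamma(\hat\omega)\,\tilde\gamma .
$$

The function $\Gamma$ and its derivatives are bounded, and $[w]\Gamma+\Gamma F=-C$. In the filtration of $(\gamma_0,W,V)$,

$$
d\hat\omega=(\hat\gamma_2+K_1\tilde\omega)\,dt+\varepsilon\sqrt r\,K_1\,dV .
$$

Together with (4), Itô's formula yields

$$
U\tilde\omega\,dt=d\mu+\beta\,dt-d\chi. \tag{18}
$$

Here $\mu$ is a martingale starting at zero with diffusion coefficient $\lesssim\varepsilon(1+|\tilde\gamma|)$, and $|\beta|\lesssim|\hat\gamma_2||\tilde\gamma|+|\tilde\gamma|^2+\varepsilon^2$.

For $b\ge1$, let

$$
\mathcal E=\sup_{t\le bT}|\chi_t|+\int_0^{bT}(|\beta|+|\tilde\gamma|^2)\,dt .
$$

By (11), stationarity of $\tilde\gamma$, and Lemma 2,

$$
\|\mathcal E\|_{L^2}\lesssim b^H(\varepsilon T^{1/3}+\sigma^2).
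$$

The factor in parentheses is both $\lesssim\sigma$ and $o(\sigma)$.

Insert (18) into the equation for $X$ and integrate the $d\chi$ term by parts. For $t\le bT$,

$$
X_t-I=\int_0^tX[d\mu]+O(\mathcal E),\qquad \int_0^tU\tilde\omega\,d\tau=\mu_t+O(\mathcal E).
$$

Doob's inequality gives $\|\sup_{t\le bT}|X_t-I|\|_{L^2}\lesssim\sigma b^H$, which completes the first claim.

For fixed $b$, the integral $\int_0^t(X-I)[d\mu]$ has $L^2$ norm $O(\sigma(\sigma+\varepsilon))$. Therefore

$$
X_t=I+\Big[\int_0^tU\tilde\omega\,d\tau\Big]+o_{\mathbb P}(\sigma).
$$

Subtract (17) and multiply on the right by $U_t$. ∎

### D. Proof of Theorem 1

*1) Convergence.* By Lemmas 2 and 3, $m_t-n_t\to0$ and $\hat m_t-\hat n_t\to0$ almost surely. Lemma 4 then shows that both axes converge. Also $|u_t-\hat u_t|\le2|\tilde\omega_t|/|\omega_t|\to0$, by (11) and Lemma 2. This proves (i).

*2) Long times.* We have the identity

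$$
\Delta_t-(m_t-\hat m_t)=\hat R_t\big(f(\hat\gamma_t)-f(\gamma_t)\big)+(R_t-\hat R_t)\big(u_t-f(\gamma_t)\big). \tag{19}
$$

Consider the event that $\Psi\le\Lambda$ and that $\gamma_t,\hat\gamma_t\in\mathcal B_\Lambda(t)$ for all $t\ge T$. Its probability tends to one as $\Lambda\to\infty$, uniformly in $\varepsilon$.

On this event and for small $\varepsilon$, the segment from $\gamma_t$ to $\hat\gamma_t$ lies in $\mathcal B_{2\Lambda}(t)$ for all $t\ge T$. Indeed, the upper bounds are convex conditions, and the lower bound follows from (11). By Lemma 3, the first term on the right of (19) is $\lesssim\rho\,\varepsilon t^{1/3}\lesssim\varepsilon T^{1/3}$.

For the second term, use Lemmas 3 and 5 on each interval $[2^kT,2^{k+1}T]$. Its expected supremum over $t\ge T$, on the same event, is

$$
\lesssim\sum_{k\ge0}\sigma2^{kH}\cdot T^{-1}2^{-k(H+3/4)}\lesssim\sigma/T .
$$

So (19) is $o_{\mathbb P}(\sigma)$ uniformly in $t\ge T$. Lemmas 4 and 5 now give $\sup_{t\ge0}|\Delta_t|=O_{\mathbb P}(\sigma)$. They also give, for every $\eta>0$,

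$$
\lim_{b\to\infty}\limsup_{\varepsilon\to0}\ \mathbb P\big(|\Delta_\infty-\Delta_{bT}|>\eta\sigma\big)=0. \tag{20}
$$

*3) Conditioning on the entire record.* Fix a finite $b>0$ and put $t=bT$. The processes $\tilde\omega$ and $\nu$ are jointly Gaussian. By (4),

$$
\mathbb E[\tilde\omega_\tau\tilde\omega_\lambda^T]=\varepsilon^2r\,h(|\tau-\lambda|)I .
$$

The covariance of $\tilde\omega_\tau$ with $d\nu_\lambda$ is $\varepsilon^2r\,h(\lambda-\tau)I\,d\lambda$ for $\lambda>\tau$, and zero for $\lambda<\tau$. Hence

$$
\tilde\omega_\tau=\int_\tau^\infty h(\lambda-\tau)\,d\nu_\lambda+\zeta_\tau,
$$

where $\zeta$ is a centered Gaussian process independent of $Y$.

Put $\kappa(\lambda)=\int_0^{\lambda\wedge t}h(\lambda-\tau)U_\tau\,d\tau$. This process is adapted to $\mathcal Y_\lambda$. By (7) it equals $U_\lambda L_\lambda$ for $\lambda\le t$, and it decays exponentially in $\lambda-t$ afterward. The stochastic Fubini theorem gives

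$$
\Theta_t=\Theta^\circ+\int_t^\infty\kappa\,d\nu=\Theta^\circ+O_{L^2}(\varepsilon),\qquad \Theta^\circ=\int_0^tU_\tau\zeta_\tau\,d\tau .
$$

Given $Y$, the vector $\Theta^\circ$ is centered Gaussian. Its covariance is

$$
\begin{aligned}
&\varepsilon^2r\Big(\int_0^t\!\!\int_0^th(|\tau-\lambda|)U_\tau U_\lambda^T\,d\tau\,d\lambda-\int_0^\infty\kappa\kappa^Td\lambda\Big)\\
&\qquad=\varepsilon^2r\int_0^tU(L+L^T-LL^T)U^Td\tau+O(\varepsilon^2).
\end{aligned}\tag{21}
$$

*4) The limit law.* Put $\bar n=\hat n_{bT}$, which is a function of $Y$, and fix $s\in(0,b]$. Lemmas 2–5 give $U_{sT}\hat u_{sT}-\bar n\to0$ in probability.

For each fixed $\tau$, the oscillation of $\hat\omega$ on $[sT-\tau,sT]$ tends to zero in probability, by Lemma 2. Hence $U_{sT}^TU_{sT-\tau}-e^{-\tau[\hat\omega_{sT}]}\to0$. By (7) and dominated convergence, $L_{sT}-\bar L(\hat\omega_{sT})\to0$ in probability.

The integrand in (21) is bounded. Using (8) and integrating over $s$, we obtain

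$$
\sigma^{-2}\operatorname{Cov}(\Theta^\circ\mid Y)=rb\,\bar n\bar n^T+J_b^\varepsilon\,(I-\bar n\bar n^T)+o_{\mathbb P}(1),
$$

where $J_b^\varepsilon=\int_0^bD(|\hat\omega_{sT}|)\,ds$. By Lemma 2, $J_b^\varepsilon$ converges in law to $J_b$.

At time $bT$ we have $u-\hat u=O_{\mathbb P}(\varepsilon)$. Lemma 5 therefore gives

$$
\Delta_{bT}=\Theta^\circ\times\bar n+o_{\mathbb P}(\sigma). \tag{22}
$$

Given $Y$, the vector $(\Theta^\circ\times\bar n)/\sigma$ is centered Gaussian in the plane $\bar n^\perp$, with covariance $J_b^\varepsilon I_2+o_{\mathbb P}(1)$. A centered planar Gaussian vector with covariance $JI_2$ has length greater than $x$ with probability $e^{-x^2/(2J)}$. This proves (9) for finite $b$. The case $b=\infty$ follows from (20), the convergence $J_b\uparrow J_\infty$, and continuity of the limit in $x$. This completes (ii).

*5) Optimality.* Anderson's inequality [17] states that a translate of a centered Gaussian vector is no more likely to lie in a given symmetric convex set than the vector itself. Apply it conditionally on $Y$. For every vector $y$ that is a function of $Y$,

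$$
\mathbb P\big(|\Theta^\circ\times\bar n+y|>x\sigma\big)\ge\mathbb P\big(|\Theta^\circ\times\bar n|>x\sigma\big). \tag{23}
$$

For finite $b$,

$$
n_{bT}-n^\sharp=\Delta_{bT}+(\hat n_{bT}-n^\sharp)+O_{\mathbb P}(\varepsilon),
$$

and $\varepsilon=o(\sigma)$. Equations (22) and (23), with continuity of the limit in $x$, prove (iii) in this case.

For $b=\infty$, write $n_\infty-n^\sharp=\Delta_\infty+(\hat n_\infty-n^\sharp)$, where the last term is a function of $Y$. For every finite $b$ and $\eta>0$, (23) gives

$$
\mathbb P(|n_\infty-n^\sharp|>x\sigma)\ge\mathbb P\big(|\Theta^\circ\times\bar n|>(x+\eta)\sigma\big)-\mathbb P\big(|\Delta_\infty-\Theta^\circ\times\bar n|>\eta\sigma\big).
$$

Let $\varepsilon\to0$, then $b\to\infty$, and then $\eta\to0$, using (20) and (22). ∎
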